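# A short convergence proof for stopping time-based policy iteration in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Wal introduced a family of policy iteration algorithms for multichain Markov decision processes with finitely many states and actions, one for each transition memoryless stopping time that is almost surely finite under all strategies. He showed that every change of policy raises the gain, or keeps the gain and raises the bias, and that the last policy is average optimal. We give a short proof of this theorem under the same assumptions. The proof compares the new policy with the vectors computed in the improvement step. It uses no chain decomposition and no discounting.

## 1. Introduction and notations

This note concerns the variant of Howard's policy iteration method [5] in which the improvement step looks ahead up to a stopping time. Stopping times were used in this way for total rewards by Wessels [10]. For average rewards, the Gauss-Seidel step is due to Hastings [4], and Schweitzer [7] analysed it in the unichain case. The multichain theorem for stopping times is due to Van der Wal [8].

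The proof in [8] adapts Derman's proof [3] for Howard's method to the chain observed at successive stopping times. For this it has to relate the irreducible classes of that chain to those of the original one. Another approach, in the manner of Miller and Veinott [6], expands the discounted improvement step in a Laurent series; see [8, section 2] and [9, chapter 8].

We need neither device. The step replaces the gain and bias $(g_f,v_f)$ of the current policy by updated vectors $(g_f+\psi,v_f+\gamma)$. If the new policy is measured against these, the differences satisfy two equations in its ordinary transition matrix, and the improvement can be read off from them. Updated values already occur in [4] and [7], and multiplication by the limit matrix is the classical tool of [3]. Our contribution is the argument of section 4, which combines the two in the multichain case. The other ingredients are known, and we prove them for completeness.

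Let $S$ and $A$ be the finite sets of states and actions. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p(j|i,a)$. A strategy $\pi$ may use the whole history. Together with an initial state $i$ it determines the law $\mathbb P_{i,\pi}$ of the states and actions $(X_n,A_n)$, $n\ge0$, with expectation $\mathbb E_{i,\pi}$. A policy is a map $f:S\to A$, used at all times. It has reward vector $r_f$ and transition matrix $P_f$. As a subscript, an action $a$ stands for the constant policy. Inequalities and maxima are componentwise.

We take two facts about finite Markov chains for granted (see Blackwell [1]). First, the limit $P_f^*:=\lim_n n^{-1}\sum_{m<n}P_f^m$ exists and $P_f^*P_f=P_f^*$. Second, the equations

$$g_f=P_fg_f,\qquad v_f=r_f-g_f+P_fv_f,\qquad P_f^*v_f=0 \tag{1.1}$$

have a unique solution. Here $g_f=P_f^*r_f$ is the gain, or average reward, of $f$, and $v_f$ is its bias. By iterating and averaging we see that

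$$u\ge P_fu\quad\text{implies}\quad u\ge P_f^*u. \tag{1.2}$$

A transition memoryless stopping time has the form

$$\tau=\min\{n\ge1\mid (X_{n-1},X_n)\in T\}$$

for some $T\subset S^2$. As in [8], we assume throughout that $\mathbb P_{i,\pi}(\tau<\infty)=1$ for all $i$ and $\pi$. The Gauss-Seidel step is the case $T=\{(i,j)\mid j\ge i\}$.

For a policy $k$ write $P_k=\tilde P_k+\bar P_k$, where $\tilde P_k$ retains the entries with $(i,j)\in T$ and $\bar P_k$ the others. The row sums of $\bar P_k^n$ are the probabilities $\mathbb P_{i,k}(\tau>n)$. Hence $\bar P_k^n\to0$, and

$$Q_k:=\sum_{n\ge0}\bar P_k^n=(I-\bar P_k)^{-1}\ge I.$$

The expected reward before $\tau$ is $Q_kr_k$, and the distribution of $X_\tau$ is given by $Q_k\tilde P_k$. In the notation of [8], these are $r_{\tau,k}$ and $P_{\tau,k}$, while $Q_k$ is $Q_{\tau,k}$.

Section 2 describes the step, and section 3 determines the signs of $\psi$ and $\gamma$. Van der Wal's theorem is then proved in two parts: improvement in section 4, termination and optimality in section 5.

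## 2. The policy improvement step

The step consists of two maximizations. A standard lemma of total reward dynamic programming shows that both are well defined.

**Lemma 2.1.** Let nonempty sets $C(i)\subset A$ and numbers $c(i,a)$ be given. Let $K$ be the set of policies with $k(i)\in C(i)$ for all $i$, and put $c_k(i):=c(i,k(i))$. Then one policy attains $u:=\max_{k\in K}Q_kc_k$ in all components, and

$$\max_{a\in C(i)}(c_a+\bar P_au)(i)=u(i),\qquad i\in S.$$

**Proof.** Take $k\in K$ for which $u:=Q_kc_k$ has the largest sum of components. For $l\in K$ put $d_l:=c_l+\bar P_lu-u$. Then $d_k=0$ and $Q_lc_l-u=Q_ld_l$. Suppose $(c_a+\bar P_au)(i)>u(i)$ for some $i$ and $a\in C(i)$. Changing $k(i)$ to $a$ gives a policy $l$ with $d_l\ge0$ and $d_l\ne0$, and so with a larger sum, which is impossible. Hence $d_l\le0$ and $Q_lc_l\le u$ for all $l\in K$, with equality for $l=k$. □

Let $f$ be the current policy. The step of [8, section 3] first defines $\psi$ by

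$$g_f+\psi=\max_k Q_k\tilde P_kg_f .$$

By lemma 2.1,

$$\big(\tilde P_ag_f+\bar P_a(g_f+\psi)\big)(i)\le(g_f+\psi)(i),\qquad a\in A, \tag{2.1}$$

and the set $A(i,f)$ of actions giving equality is nonempty. Let $H(f)$ be the set of policies that use only such actions, and define $\gamma$ by

$$v_f+\gamma=\max_{k\in H(f)}Q_k\big(r_k-g_f-\psi+\tilde P_kv_f\big).$$

By lemma 2.1 again,

$$\big(r_a-g_f-\psi+\tilde P_av_f+\bar P_a(v_f+\gamma)\big)(i)\le(v_f+\gamma)(i),\qquad a\in A(i,f), \tag{2.2}$$

and the set $B(i,f)\subset A(i,f)$ of actions giving equality is nonempty.

A *successor* of $f$ is a policy $h$ with $h(i)\in B(i,f)$ for all $i$, and $h(i)=f(i)$ whenever $f(i)\in B(i,f)$. The algorithm keeps replacing $f$ by a successor $h$, and stops when $h=f$.

## 3. A preliminary result

Fix $f$ and a successor $h$, and put

$$Y:=\{i\mid\psi(i)=0\},\qquad Z:=\{i\mid\psi(i)=\gamma(i)=0\}.$$

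Call $U\subset S$ *closed* if $\bar P_f(i,j)=0$ for all $i\in U$ and $j\notin U$. The next lemma rests on the reasoning of [8, lemma 5.1 and the opening of the proof of lemma 5.7].

**Lemma 3.1.** We have $\psi\ge0$ on $S$, $\gamma\ge0$ on $Y$, and $h=f$ on $Z$. The set $Z$ is closed.

**Proof.** Suppose $u\ge\bar P_fu$ on a closed set $U$. Then $u\ge\bar P_f^nu\to0$ on $U$, so $u\ge0$ there. At a zero $i\in U$ of $u$ we therefore have $(\bar P_fu)(i)=0=u(i)$, and these zeros form a closed set. We apply this observation twice.

By (1.1), inequality (2.1) with $a=f(i)$ reads $\bar P_f\psi\le\psi$ on $S$. So $\psi\ge0$, the set $Y$ is closed, and equality holds on $Y$. The last statement means that $f(i)\in A(i,f)$ for $i\in Y$.

On $Y$ we may therefore take $a=f(i)$ in (2.2), which by (1.1) reads $\bar P_f\gamma\le\gamma$. So $\gamma\ge0$ on $Y$, the set $Z$ is closed, and equality holds on $Z$. For $i\in Z$ this means $f(i)\in B(i,f)$, whence $h(i)=f(i)$. □

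## 4. The step improves the policy

We say that a matrix is *supported on* $U\subset S$ if its columns outside $U$ vanish.

**Theorem 4.1.** Let $h$ be a successor of $f$.

(i) $g_h\ge g_f+\psi\ge g_f$.

(ii) If $g_h=g_f$, then $v_h\ge v_f+\gamma\ge v_f$. If in addition $\gamma=0$, then $h=f$.

**Proof.** Write $P,\bar P,\tilde P,P^*$ for the matrices of $h$, and put

$$x:=g_h-(g_f+\psi),\qquad y:=v_h-(v_f+\gamma),\qquad W:=P^*\tilde P\ge0.$$

The policy $h$ gives equality in (2.1) and (2.2). Since $\bar P=P-\tilde P$, these equalities are

$$g_f+\psi=P(g_f+\psi)-\tilde P\psi,\qquad v_f+\gamma=r_h-(g_f+\psi)+P(v_f+\gamma)-\tilde P\gamma.$$

Subtracting them from the equations (1.1) for $h$, we obtain

$$x=Px+\tilde P\psi,\qquad x+y=Py+\tilde P\gamma. \tag{4.1}$$

Multiplication by $P^*$ gives

$$W\psi=0,\qquad P^*x=W\gamma. \tag{4.2}$$

(i) As $\psi\ge0$ and $W\psi=0$, the matrix $W$ is supported on $Y$, where $\gamma\ge0$. Moreover $x\ge Px$ by (4.1). So (1.2) yields

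$$x\ge P^*x=W\gamma\ge0.$$

(ii) Now $x+\psi=0$ with both terms nonnegative, so $x=\psi=0$. By lemma 3.1 we have $\gamma\ge0$ on $S$, and $\gamma=0$ implies $h=f$. From (4.1) we get $y\ge Py$. Using (1.2) and $P^*v_h=0$, we find

$$y\ge P^*y=-P^*\gamma-P^*v_f.$$

It remains to show that both terms on the right vanish.

By (4.2) we have $W\gamma=0$, so $W$ is supported on $Z$. So is every $W\bar P^n$, because $Z$ is closed and $h=f$ on $Z$. But $W=P^*(P-\bar P)=P^*(I-\bar P)$, and therefore

$$P^*=\sum_{n\ge0}W\bar P^n \tag{4.3}$$

is supported on $Z$ too. On $Z$ we have $\gamma=0$ and $h=f$. Hence $P^*\gamma=0$ and $P^*P_f=P^*P=P^*$. Iterating and averaging the last equality gives $P^*P_f^*=P^*$, and so $P^*v_f=P^*P_f^*v_f=0$. □

Thus exactly one of three cases occurs:

- $g_h\ge g_f$ and $g_h\ne g_f$;
- $g_h=g_f$, $v_h\ge v_f$ and $v_h\ne v_f$;
- $h=f$.

## 5. The algorithm ends with an average optimal policy

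From here on the argument is the usual one for Howard's method. It includes the familiar device of adding a large multiple of the gain to the bias (cf. Denardo and Fox [2]).

**Theorem 5.1.** From any initial policy, and with any choice of successors, the algorithm stops after finitely many steps. Its last policy $f$ satisfies

$$\limsup_{n\to\infty}\frac1n\,\mathbb E_{i,\pi}\sum_{m=0}^{n-1}r(X_m,A_m)\le g_f(i)$$

for every state $i$ and every strategy $\pi$.

**Proof.** By theorem 4.1, each change of policy strictly increases the pair $\big(\sum_ig_f(i),\sum_iv_f(i)\big)$ in the lexicographic order. No policy can recur, so the algorithm stops.

At that point $h=f$, and theorem 4.1 forces $\psi=\gamma=0$. Then (2.1) says that $(P_ag_f)(i)\le g_f(i)$, with strict inequality for $a\notin A(i,f)$. For $a\in A(i,f)$, (2.2) says that $(r_a+P_av_f)(i)\le(g_f+v_f)(i)$. As $S$ and $A$ are finite, for $M$ large enough the vector $w:=v_f+Mg_f$ satisfies

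$$r_a+P_aw\le g_f+w\qquad\text{for all }a\in A.$$

Since $P_ag_f\le g_f$ for all $a$, we have $\mathbb E_{i,\pi}\,g_f(X_m)\le g_f(i)$. Consequently

$$\mathbb E_{i,\pi}\,r(X_m,A_m)\le g_f(i)+\mathbb E_{i,\pi}\,w(X_m)-\mathbb E_{i,\pi}\,w(X_{m+1}).$$

Sum over $m<n$, divide by $n$, and let $n\to\infty$. □

## 6. Remarks and extensions

(i) Theorem 4.1 contains theorems 5.5 and 5.9 of [8], and theorem 5.1 is the conclusion of its section 6. Lemma 3.1 and theorem 4.1 take the place of the twelve numbered statements in sections 4 and 5 of [8]. In particular, we do not use lemma 4.1 of [8], on the classes of the stopped chain, whose proof is omitted there. Recurrent and transient states are never treated separately.

(ii) A proof by discounting needs the expansions of the discounted value and of the stopped operator as the discount factor tends to 1, together with the discounted improvement argument. It must also deal with the states in $Z$, where the two leading terms vanish and leave the sign of the improvement undecided. Here the exact identities (4.1) and (4.3) suffice, and there are no remainders to control.

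(iii) The shift by $(\psi,\gamma)$ matters, because the inequality $P_hg_f\ge g_f$, with which the classical proof begins, can fail. Take the Gauss-Seidel step on $S=\{1,2\}$, with the actions "stay" and "move to the other state". Staying earns $0$ in state 1 and $1$ in state 2, and moving earns $2$. If $f$ always stays, then $g_f=(0,1)$, $v_f=0$, $\psi=(1,0)$ and $\gamma=(1,2)$. The successor $h$ always moves, so $P_hg_f=(1,0)$. By contrast, $P_h(g_f+\psi)\ge g_f+\psi$ always holds.

(iv) The set $T$ entered only through a splitting of $p(j|i,a)$ into two nonnegative parts with $\bar P_k^n\to0$ for every policy $k$. Both theorems hold, with the same proofs, for any such splitting. Under this condition one may therefore stop after each transition with a probability depending on $(i,a,j)$. The extension to randomized stopping was already indicated in [8, section 7].
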